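\documentclass[onefignum,onetabnum]{siamart190516}

\usepackage{amsfonts}
\usepackage{algorithmic}
\usepackage{amsopn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\poly}{\mathrm{poly}}
\newsiamremark{remark}{Remark}

\headers{Interior-point steps at the precision of the data}{}
\title{Interior-point steps at nearly the cost of low-precision matrix multiplication for linear programming problems with integer data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mixed-precision interior-point methods factorize their linear systems in low precision, but have to raise the precision when these systems become ill-conditioned. We show that for integer data the resulting growth in cost can be avoided. Let $A$ be an $m\times n$ matrix, $m\leq n$, with $\ell$-bit integer entries, and let $D$ be any positive diagonal matrix whose entries have $O(\ell)$-bit significands and exponents. We give a Monte Carlo algorithm that computes the orthogonal projector onto the range of $DA^T$, with forward error at most $2^{-\ell}$, in $\Ot(n^\omega\ell)$ bit operations. Here $\omega>2$ is any feasible exponent for matrix multiplication. Nothing is assumed about the rank of $A$ or the conditioning of $A$ or $D$. The earlier bounds known to us are larger by a factor $n$ in the worst case, and a smaller exponent would speed up matrix multiplication itself. As a consequence, every regularized Newton system has a preconditioner, computable at this cost, that leaves a condition number $1+O(2^{-\ell})$. If the right-hand side and the objective also have $\ell$-bit integer entries, the optimal face can be identified exactly by an interior-point method in which every iteration has this cost. The results are asymptotic and the algorithm has not been implemented.
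\end{abstract}

\section{Introduction}

A linear programming problem in standard form and its dual read
\begin{equation}\label{eq:lp}
\min\{c^Tx : Ax=b,\ x\geq 0\},\qquad \max\{b^Ty : A^Ty+z=c,\ z\geq 0\},
\end{equation}
where $A$ has $m$ rows and $n\geq m$ columns. In this paper the entries of $A$ are integers of at most $\ell$ bits. Its rank and its condition number are arbitrary.

A primal-dual interior-point method spends nearly all of its time on one linear system per iteration. With regularization parameters $\rho,\delta\geq0$ as in \cite{FO,CV}, and with $X=\diag(x)$ and $Z=\diag(z)$, this system is
\begin{equation}\label{eq:newton}
\begin{pmatrix} A & \delta I & 0\\ -\rho I & A^T & I\\ Z & 0 & X\end{pmatrix}
\begin{pmatrix}\Delta x\\ \Delta y\\ \Delta z\end{pmatrix}
=\begin{pmatrix}\xi\\ \zeta\\ \eta\end{pmatrix}.
\end{equation}
Eliminating $\Delta x$ and $\Delta z$ leaves the normal equations
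\begin{equation}\label{eq:normal}
M\Delta y=\xi+A\Theta(\zeta-X^{-1}\eta),\quad M=A\Theta A^T+\delta I,\quad \Theta=(X^{-1}Z+\rho I)^{-1}.
\end{equation}
For $\delta=0$ we have $M=AD^2A^T$ with $D=\Theta^{1/2}$. For $\delta>0$ the matrix has the same form, with $[A\ \,I]$ in place of $A$ and weights $\sqrt\delta$ on the extra columns. In scaled variables the Newton step is governed by the orthogonal projector onto the range of $DA^T$. Its computation is delicate because the entries of $D$ drift apart by many orders of magnitude as the method converges.

Cornelis and Vanroose \cite{CV} propose to do all the cubic work on \cref{eq:normal} in single precision, and to use the Cholesky factor as a preconditioner in double precision. They observe that the preconditioned matrix has a condition number of about $1+u\kappa(M)$, where $u$ is the unit roundoff of the factorization. The benefit therefore fades as $\kappa(M)$ grows, and on thirteen of their fourteen test problems the solver ends up switching to a double precision factorization. This raises a basic question. Does the precision of the matrix computations have to grow with the ill-conditioning, or can it stay at the level needed to write down $A$?

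Existing methods pay for the ill-conditioning in one way or another. The rounding error analyses in \cite{Wright,CP} tie the attainable accuracy, or the required precision, to the problem at hand. A reformulation with bounded matrices performs well in single precision experiments \cite{ATM}. Vavasis \cite{Vavasis} and Hough and Vavasis \cite{HV} obtain forward errors that are independent of $D$, but they involve a condition measure of $A$ that can be as large as $2^{\Theta(n\ell)}$. Basis preconditioners \cite{MOT,SG} also remove the effect of $D$, but rely on accurate solves with a basis matrix.

In terms of bit operations, fast numerical inversion costs $\Ot(n^\omega(\ell+\log\kappa(M)))$ \cite{DDH}. Storjohann's exact solver \cite{Sto} is insensitive to the conditioning of $A$, but it needs $D$ written out in integers and costs $\Ot(n^\omega(\ell+\log\kappa(D)))$. Ghadiri, Peng and Vempala \cite{GPV} analyze interior-point methods built on both approaches. A logarithm of a condition number also appears in Kelner's bound for sparse systems \cite{Kelner} and in the low-memory interior-point method of \cite{LNY}. These logarithms can reach the order of $n\ell$ before the optimal face has been identified. To our knowledge, the best bound that holds for a single system with arbitrary $A$ and $D$ is therefore $\Ot(n^{\omega+1}\ell)$.

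We remove the dependence on conditioning. Our main result, \cref{thm:main}, is a randomized algorithm that computes the projector to $\ell$ correct bits in
\begin{equation}\label{eq:cost}
\Ot(n^\omega\ell)\ \text{ bit operations and }\ \Ot(n^2\ell)\ \text{ bits of memory},
\end{equation}
for every $D$ with $O(\ell)$-bit significands and exponents. The notation $\Ot$ hides powers of $\log(n\ell)$. Up to such factors, this is the cost of one product of matrices with entries as long as those of $A$. It has two consequences for interior-point methods.
\begin{itemize}
\item For $\delta>0$, the estimate $1+u\kappa(M)$ can be replaced by $1+O(2^{-\ell})$. If the iterates, the parameters and the right-hand side have $W$ bits, then \cref{eq:newton} is solved to $W$ bits in $\Ot(n^\omega\ell+n^2W^2/\ell)$ bit operations. Up to logarithms, the working precision enters the quadratic term only (\cref{thm:newton}).
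\item If $b$ and $c$ have $\ell$-bit integer entries too, then no long iterates are needed at all. The optimal face of the given problem can be found by a short-step method in which each iteration has the cost \cref{eq:cost} (\cref{thm:ipm}).
\end{itemize}
The algorithms may fail with an inverse polynomial probability. They do not exploit sparsity, and the hidden logarithmic factors are large.

The proof rests on two ideas. First, for a well chosen basis the scaled simplex tableau is bounded, however ill-conditioned the basis matrix is. A bounded number is determined by a suitable fractional part. We show that the fractional parts of all entries of a scaled tableau can be computed at the cost \cref{eq:cost}, although each entry needs digits from a different position. Second, integrality limits the ill-conditioning. Only $O(n/k)$ directions can require $k\ell$ bits, so a good basis can be found in stages that trade dimension against precision.

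Several ingredients are borrowed. Skipping over the digits of a matrix inverse is Storjohann's high-order lifting \cite{Sto,PS}, which accelerates Dixon's method \cite{Dixon}. A real analogue of Dixon's method appears in \cite{Wan}. The fractional part of an unscaled inverse is obtained from the Smith form in \cite{BLS}. Improving the conditioning by exact integer column operations goes back to Clarkson \cite{Cl92}, and counting small singular values by an integer determinant is familiar from L\"uck \cite{Luck}. Our sampling arguments follow \cite{Cl95,CLM,DRVW}.

In \cref{sec:description} we present and analyze the algorithm, assuming one lemma on access to the tableau. This lemma is proved in \cref{sec:implementation}. \Cref{sec:ipm} contains the two applications and \cref{sec:conclusions} lists some open questions.

\section{Description of the algorithm}\label{sec:description}

Fix $\omega\in(2,3]$ such that two $s\times s$ matrices with $p$-bit integer entries can be multiplied in $\Ot(s^\omega p)$ bit operations and $\Ot(s^2p)$ bits of memory. The classical value $\omega=3$ is allowed. We call a computation \emph{cheap} if it meets the bounds \cref{eq:cost}. An integer is \emph{short} if it has $O(\ell)$ bits, a floating point number is short if its significand and exponent are, and a matrix is short if its entries are. We assume $\ell\geq C\log^3(n\ell)$ for a large constant $C$. This is no restriction, because raising $\ell$ to $O(\log^3n)$ only changes the hidden factors.

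We write $\poly$ for $(n\ell)^{O(1)}$. \emph{With high probability} (w.h.p.) means that the probability of failure is at most $(n\ell)^{-a}$, for any constant $a$ fixed in advance. A \emph{random prime} is uniform among the primes below a large enough bound $\poly$. W.h.p.\ it divides none of $\poly$ given nonzero integers of $\poly$ bits. Logarithms are binary, $\|\cdot\|$ is the Euclidean or spectral norm, and $e$ is the vector of ones.

We use two standard facts.
\begin{itemize}
\item[(F1)] Let $r=O(n)$, $p\geq\ell$ and $rp=\Ot(n\ell)$. For $O(p)$-bit entries, products of the shapes $(n\times r)(r\times r)$ and $(r\times n)(n\times r)$ are cheap, since they cost $\Ot(nr^{\omega-1}p)$. So is the product of a short $n\times n$ matrix with such an $n\times r$ matrix: cutting the entries of the latter into $\ell$-bit pieces gives a short matrix with $\Ot(n)$ columns.
\item[(F2)] A symmetric $r\times r$ matrix with eigenvalues in $[2^{-p},2^p]$ can be inverted to within $2^{-p}$ in $\Ot(r^\omega p)$ bit operations and $\Ot(r^2p)$ bits of memory, by recursive block inversion \cite[section 3]{DDH}.
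\end{itemize}

For now let $A$ have rank $m<n$, and let $D=\diag(d_1,\dots,d_n)$. A \emph{basis} is a set $\cB$ of $m$ columns for which $A_\cB$ is nonsingular. With $\cN$ its complement, the \emph{scaled tableau} of $\cB$ is $T=(A_\cB D_\cB)^{-1}A_\cN D_\cN$, and
\begin{equation}\label{eq:factor}
AD^2A^T=A_\cB D_\cB\,(I+TT^T)\,D_\cB A_\cB^T .
\end{equation}
We look for a basis whose scaled tableau has entries of size at most $2^{O(\ell)}$. Progress is measured as follows. For a set $\cS$ of columns that contains a basis, put
\[
M_\cS=A_\cS D_\cS^2A_\cS^T,\qquad \tau_\cS(j)=d_j^2\,a_j^TM_\cS^{-1}a_j,\qquad
\Phi(\cS)=\log\frac{\det (AD^2A^T)}{\det M_\cS}\geq0,
\]
where $a_j$ is column $j$ of $A$. The score $\tau_\cS(j)$ decreases as $\cS$ grows, and it is at most one for $j\in\cS$. Adding a column $j\notin\cS$ lowers $\Phi$ by $\log(1+\tau_\cS(j))$. For a basis, $\tau_\cB(j)$ is the squared norm of column $j$ of $T$, and $\Phi(\cB)=\log\det(I+TT^T)$.

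The algorithm sees the tableau only through the following lemma.

\begin{lemma}[Access to the tableau]\label{lem:access}
Let the $d_j$ be short floating point numbers with $|\log d_j|\leq\poly$, and let $T$ be the scaled tableau of any basis. Each of the following tasks is done w.h.p.\ by a cheap computation.
\begin{itemize}
\item[(a)] Given $r$ columns of $T$ whose entries are known to be at most $2^t$ in size, where $t\geq\ell$ and $rt=\Ot(n\ell)$, compute these entries to within $2^{-3\ell}$.
\item[(b)] Given $\theta$ with $|\theta|\leq\poly$, label every column of $T$ as small or large. A small column has all entries at most $2^{\theta+O(\ell)}$ in size, and a large column has an entry of size at least $2^{\theta-O(\ell)}$.
\end{itemize}
\end{lemma}

The next two lemmas turn a few columns of a tableau into a better basis.

\begin{lemma}\label{lem:projector}
Let $T$ be an $m\times r$ matrix with entries of size at most $2^t$, known to within $O(2^{-3\ell})$. If $r\leq n$, $t\geq\ell$ and $rt=\Ot(n\ell)$, then the orthogonal projector onto the kernel of $[I\ \,T]$ can be computed cheaply to within $2^{-\ell}$.
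\end{lemma}
\begin{proof}
The kernel is the range of $\left[\begin{smallmatrix}-T\\ I\end{smallmatrix}\right]$, whose singular values are at least one. Replacing $T$ by its approximation, rounded to multiples of $2^{-3\ell}$, thus changes the projector by $O(n2^{-3\ell})$. Let $V$ be the resulting matrix times $2^{3\ell}$, an integer matrix. By (F1) and (F2) we can cheaply compute $Y=(V^TV)^{-1}V^T$ to $O(t)$ bits.

It remains to form $VY$, a product not covered by (F1). Its entries lie in $[-1,1]$, so they are determined by their residues modulo $4$. Write $V=\sum_k2^{k\ell}V_k$ with $O(t/\ell)$ short integer matrices $V_k$. Then
\[
VY\equiv\sum_kV_k\,(2^{k\ell}Y\bmod 4)\pmod 4 .
\]
Only $O(\ell)$ bits of each second factor are needed. The sum is therefore one product of short matrices with inner dimension $O(rt/\ell)=\Ot(n)$.
\end{proof}

\begin{lemma}[Selecting a basis]\label{lem:select}
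Let $\cS$ contain a basis, and let the orthogonal projector $P$ onto the kernel of $A_\cS D_\cS$ be known to within $2^{-\ell}$. W.h.p.\ a cheap computation finds a basis $\cB'\subseteq\cS$ with
\begin{equation}\label{eq:select}
M_{\cB'}\preceq M_\cS\preceq2^{\lambda}M_{\cB'}\quad\text{and}\quad
\Phi(\cB')\leq\Phi(\cS)+\lambda(|\cS|-m),
\end{equation}
where $\lambda=O(\log^2(n\ell))$.
\end{lemma}
\begin{proof}
We select the complement $J$ of $\cB'$ in rounds, and first treat $P$ as exact. Let $s=|\cS|$, let $r$ be the rank of $P$, and let $p_j$ be its columns. Draw $\lceil r/4\rceil$ indices independently, taking $j$ with probability $P_{jj}/r$. Fix all draws but one, and let $\Pi$ project onto the part of the range of $P$ that is orthogonal to their columns. Then $\tr\Pi\geq3r/4$, and $\Pi_{jj}\leq P_{jj}$ is the squared distance from $p_j$ to the span of those columns. For the remaining draw this squared distance is at least $1/(4s)$ with probability at least $(3r/4-1/4)/r\geq1/2$.

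Let $H$ be the Gram matrix of the drawn columns and $\epsilon=1/(12s^2)$. The diagonal entry of $(H+\epsilon I)^{-1}$ that belongs to a draw is at most the reciprocal of its squared distance. We compute these entries with an error below one, and keep the set $J_1$ of draws for which the result is at most $5s$. The inverse of a principal submatrix of a positive definite matrix is dominated by the same submatrix of the inverse. Hence $\tr(P_{J_1J_1}+\epsilon I)^{-1}\leq6s^2$, which gives $P_{J_1J_1}\succeq\epsilon I$.

Now replace $P$ by $P-P_{:J_1}P_{J_1J_1}^{-1}P_{J_1:}$. This is an orthogonal projector of rank $r-|J_1|$ whose columns in $J_1$ vanish. The expected rank drops by a constant factor, so w.h.p.\ it is zero after $O(\log(n\ell))$ rounds. Each round is cheap and amplifies errors by a factor $s^{O(1)}$. The errors thus stay below $2^{-\ell/2}$ and do not affect the argument.

Let $J$ be the union of the selected sets. For the original $P$ we have $P_{JJ}=R^TR$, where $R$ is block triangular with one block per round, $\|R\|\leq1$, and the diagonal blocks have singular values at least $\sqrt\epsilon$. Block back substitution gives $\|R^{-1}\|^2\leq s^{O(\log(n\ell))}\leq2^\lambda$. Since $|J|$ is the dimension of the kernel, every $v$ in the kernel satisfies $\|v\|^2\leq2^\lambda\|v_J\|^2$. So $\cB'=\cS\setminus J$ is a basis, and the columns $T_J$ of its scaled tableau satisfy $1+\|T_J\|^2\leq2^\lambda$. Both claims now follow from \cref{eq:factor}, applied to the columns in $\cS$.
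\end{proof}

By Hadamard's inequality we can fix an integer $\Phi_0=O(n\ell)$ with $\det(AA^T)\leq2^{\Phi_0}$. Let $C_0$ be a large integer constant, and let $\nu$ be a large enough multiple of $\log(n\ell)$. The method is given in \cref{alg:main}. Each pass of its outer loop halves the number $t$ of bits needed for the largest entry of the tableau, and doubles the number of columns that we can afford to look at.

\begin{algorithm}
\caption{A basis with a bounded scaled tableau}
\label{alg:main}
\begin{algorithmic}[1]
\STATE{Sort the weights. Wherever the ratio of two consecutive weights exceeds $2K$, with $K=2^{\Phi_0+(C_0+4)\ell}$, divide all the larger weights by a power of two that brings this ratio into $[K,2K]$. Rescale by a power of two so that $\min_jd_j\in[1,2)$.\label{ln:gaps}}
\STATE{Let $\cB$ be the basis found by scanning the columns in order of decreasing weight and keeping those that raise the rank. Set $t=\Phi_0$.\label{ln:greedy}}
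\WHILE{$t>C_0\ell$}
\STATE{Set $\cS=\cB$, $\cR=\{1,\dots,n\}\setminus\cB$ and $k=\lceil16\Phi_0/t\rceil$.}
\FOR{at most $\nu$ rounds, as long as $\cR\neq\emptyset$}
\STATE{Add $k$ independent uniform samples from $\cR$ to $\cS$.}
\STATE{Compute the columns $\cS\setminus\cB$ of the scaled tableau of $\cB$ by \cref{lem:access}(a). Obtain a basis $\cB'\subseteq\cS$ from \cref{lem:projector,lem:select}.\label{ln:sub}}
\STATE{Apply \cref{lem:access}(b) to $\cB'$ with $\theta=t/4$. Remove from $\cR$ the small columns and the members of $\cS$.\label{ln:test}}
\ENDFOR
\STATE{Set $\cB=\cB'$ and $t=t/2$.}
\ENDWHILE
\STATE{Return $\cB$ and its scaled tableau, computed by \cref{lem:access}(a) with $t=C_0\ell$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $A$ be a short integer $m\times n$ matrix with $m\leq n$, and let $D$ be a positive diagonal matrix of short floating point numbers.
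\begin{itemize}
\item[(i)] If $A$ has rank $m<n$, then \cref{alg:main} is cheap. W.h.p.\ it returns a basis whose scaled tableau has entries of size at most $2^{O(\ell)}$, together with these entries to within $O(2^{-3\ell})$.
\item[(ii)] Whatever the rank of $A$, the orthogonal projector onto the range of $DA^T$ can be computed w.h.p.\ to within $2^{-\ell}$, in $\Ot(n^\omega\ell)$ bit operations and $\Ot(n^2\ell)$ bits of memory.
\end{itemize}
\end{theorem}
\begin{proof}
We first work with the weights produced on line \ref{ln:gaps}, which satisfy $|\log d_j|\leq\poly$.

The basis on line \ref{ln:greedy} is a column rank profile. Over a field it is found with $O(n^\omega)$ operations \cite{JPS}. We compute it modulo a random prime, which gives the right answer unless the prime divides $\det A_\cB$. As a greedy basis it maximizes $\det D_\cB$ among all bases. Since $|\det A_\cB|\geq1$, the Cauchy--Binet formula gives
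\[
\det(AD^2A^T)\leq(\det D_\cB)^2\det(AA^T)\leq2^{\Phi_0}\det M_\cB .
\]
Hence $\Phi(\cB)\leq\Phi_0$, and the entries of the scaled tableau are at most $2^{\Phi_0}$ in size.

We claim that at the start of every pass, and at termination,
\begin{equation}\label{eq:invariant}
\max_{i,j}|T_{ij}|\leq2^t\qquad\text{and}\qquad\Phi(\cB)\leq2\Phi_0 .
\end{equation}
Assume this for the current pass and all earlier ones. Then $|\cS\setminus\cB|\,t\leq\nu kt=\Ot(n\ell)$, so line \ref{ln:sub} is cheap. By \cref{eq:select} we have $\tau_\cS\leq\tau_{\cB'}\leq2^\lambda\tau_\cS$. As $t>C_0\ell$ with $C_0$ large, line \ref{ln:test} has the following effect:
\begin{equation}\label{eq:labels}
j\text{ is removed}\ \Rightarrow\ \tau_\cS(j)\leq2^{3t/4},\qquad
j\text{ stays}\ \Rightarrow\ \tau_\cS(j)>2^{t/4}.
\end{equation}

Next we show that $\cR$ is w.h.p.\ emptied. Let $\cS_0$ be the set $\cS$ at the start of a round. Draw $k+1$ independent samples from $\cR$, and call a sample \emph{extreme} if its score with respect to $\cS_0$ and the other $k$ samples exceeds $2^{t/4}$. Extreme samples are distinct columns outside $\cS_0$. If we add them to $\cS_0$ one at a time, each lowers $\Phi$ by more than $t/4$. There are therefore at most $8\Phi_0/t\leq k/2$ of them. By symmetry, the last sample is extreme with probability at most $1/2$. This probability is the expected fraction of $\cR$ whose score exceeds $2^{t/4}$ after $k$ samples have been added. By \cref{eq:labels}, each round thus at least halves the expected size of $\cR$, and w.h.p.\ $\cR$ is empty after $\nu$ rounds.

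Scores only decrease as $\cS$ grows. At the end of the pass every column thus satisfies $\tau_{\cB'}(j)\leq2^{\lambda+3t/4}\leq2^t$, which is the first part of \cref{eq:invariant} for $t/2$. By \cref{eq:select}, the pass raises $\Phi(\cB)$ by at most $\lambda\nu k\leq17\lambda\nu\Phi_0/t$. Summing over the passes gives at most $34\lambda\nu\Phi_0/(C_0\ell)\leq\Phi_0$. This proves \cref{eq:invariant}. There are $O(\log^2(n\ell))$ rounds in total, so the algorithm is cheap and w.h.p.\ all of its subroutines succeed.

We now return to the original weights. An entry of $A_\cB^{-1}A_\cN$ is a ratio of two integers of size at most $2^{\Phi_0}$, and the scaled entry is this ratio times $d_j/d_i$. If line \ref{ln:gaps} has changed $d_j/d_i$, then this factor is either at least $K$ both before and after the change, or at most $1/K$ both before and after. In the first case the entry is zero, as it would otherwise exceed $2^{C_0\ell}$. In the second case it is at most $2^{-4\ell}$ for both sets of weights. This proves (i).

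For (ii), keep a maximal independent set of rows of $A$, again found modulo a random prime. If there are $0$ or $n$ of them, the projector is $0$ or $I$. Otherwise apply (i), and then \cref{lem:projector} with $t=C_0\ell$. This gives the projector onto the kernel of $AD$, which we subtract from $I$.
\end{proof}

\begin{remark}\label{rem:optimal}
Matrix multiplication reduces to the problem in \cref{thm:main}(ii). Given short square matrices $Y_1$ and $Y_2$, let $Y=[Y_1^T\ \,Y_2]$, $A=[I\ \,Y^T]$ and $D=\diag(I,\epsilon I)$. The leading block of the projector is $(I+\epsilon^2Y^TY)^{-1}=I-\epsilon^2Y^TY+O(\epsilon^4\|Y\|^4)$. For a suitable $\epsilon=2^{-O(\ell)}$, its first $O(\ell)$ bits determine $Y_1Y_2$ exactly. So the exponent of $n$ in the theorem cannot be lowered without speeding up integer matrix multiplication.
\end{remark}

\section{Implementation details}\label{sec:implementation}

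This section proves \cref{lem:access}. Throughout, $B$ is a nonsingular short integer $m\times m$ matrix, whose condition number may be $2^{\Theta(n\ell)}$. Congruences between integer vectors are taken modulo the lattice $B\ZZ^m$ unless stated otherwise. Thus $r\equiv v$ means that $B^{-1}r$ and $B^{-1}v$ agree modulo $1$.

\subsection{Multiplication by large powers}\label{sec:mult}

We assemble long numbers from short pieces in the following way. Let $q\geq4$ be an integer and $\chi$ a real number. Suppose that for $a=a_0,\dots,a_1$ we know numbers $y_a\in[-1,1]$ with $|q^a\chi-n_a-y_a|\leq q^{-2}$, where the $n_a$ are unknown integers. Then
\begin{equation}\label{eq:assemble}
n_{a+1}-qn_a\ \text{ is the integer nearest to }\ qy_a-y_{a+1}.
\end{equation}
This gives $q^{a_0}\chi$ modulo $1$ to within $q^{a_0-a_1-2}$, in time nearly linear in the number of bits. If $q^{a_0}\chi$ is known in advance to within $1/4$, we obtain the number itself.

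A \emph{frame} for $B$ is a short integer matrix $\Gamma$ with $O(m)$ columns, all in $B\ZZ^m$, such that $\Gamma\Gamma^T\succeq2^{-O(\ell)}I$.

\begin{lemma}\label{lem:mult}
Let $\Gamma$ be a frame for $B$ and $q$ a short integer. Given $\Ot(n)$ short integer vectors $v_j$ and exponents $0\leq w_j\leq\poly$, we can cheaply compute integer vectors $r_j\equiv q^{w_j}v_j$ with $\|r_j\|_\infty\leq\|\Gamma\|_\infty$.
\end{lemma}
\begin{proof}
For a short integer vector $v$, use (F2) to find an integer vector $z$ whose entries are within one of those of $\Gamma^T(\Gamma\Gamma^T)^{-1}v$. Then $\red(v)=v-\Gamma z$ is congruent to $v$, and its entries are at most $\|\Gamma\|_\infty$ in size. Working column by column, put $R_0=\red(qI)$ and $R_{i+1}=\red(R_iR_i)$. By induction, $R_iv\equiv q^{2^i}v$ for every integer vector $v$. Start from $r_j=\red(v_j)$. For each $i$, replace $r_j$ by $\red(R_ir_j)$ for all $j$ such that bit $i$ of $w_j$ is set.
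\end{proof}

\begin{corollary}\label{cor:solve}
Let $G\succeq2^{-O(\ell)}I$ be a short symmetric integer $m\times m$ matrix and $U$ a short integer $m\times r$ matrix. If $p\geq\ell$ and $rp=O(n\ell)$, then $G^{-1}U$ can be computed cheaply to $O(p)$ bits.
\end{corollary}
\begin{proof}
The matrix $G$ is a frame for itself. Take $q=2^\ell$ and apply \cref{lem:mult} to every column $v$ of $U$ with all exponents $a=0,\dots,O(p/\ell)$. These are $O(n)$ vectors. Multiplying the results by a numerical inverse of $G$ gives $q^aG^{-1}v$ modulo $1$. The same inverse gives $G^{-1}v$ to within $1/4$, so \cref{eq:assemble} applies.
\end{proof}

\subsection{Construction of a frame by regularization}

We build a frame by appending lattice vectors to $B$. They come from regularized normal equations, with ever smaller regularization in ever fewer directions.

\begin{lemma}\label{lem:frame}
W.h.p.\ a frame for $B$ can be found by a cheap computation.
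\end{lemma}
\begin{proof}
We maintain a short integer matrix $\Gamma$ of rank $m$ with columns in $B\ZZ^m$, such that at most $r$ eigenvalues of $\Gamma\Gamma^T$ lie below a number $\alpha\leq1$. Initially $\Gamma=B$, $r=m$ and $\alpha=1$. One stage appends $r$ columns and replaces $r$ by $\lfloor r/2\rfloor$, while $\|\Gamma\|$ and $1/\alpha$ grow by a factor $\poly$. After $O(\log n)$ stages we have $r=0$. The total growth is at most $2^\ell$, so $\Gamma$ is then a frame.

A stage starts by drawing an $m\times r$ matrix $U$ with independent entries, uniform in $\{1,\dots,K_1\}$ for a large $K_1=\poly$. We claim that w.h.p.
\begin{equation}\label{eq:G}
G=\Gamma\Gamma^T+UU^T\succeq(\alpha/\poly)\,I .
\end{equation}
Let the columns of $Q$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $\Gamma\Gamma^T$. The distance from a column $Q^Tu_j$ of $Q^TU$ to the span of the others is at least $|y^Tu_j|$, for a unit vector $y$ that is independent of $u_j$. Some entry of $y$ has size at least $m^{-1/2}$. Conditioning on the other entries of $u_j$ shows that $|y^Tu_j|<1/(2\sqrt m)$ has probability at most $1/K_1$. Hence w.h.p.\ $\sigma_{\min}(Q^TU)\geq1/(2m)$.

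Now take a unit vector $v$, and let $v'$ be its component orthogonal to $Q$. If $\|v'\|\geq1/(8m\|U\|)$, then $v^TGv\geq\alpha\|v'\|^2\geq\alpha/\poly$. Otherwise $\|U^Tv\|\geq1/(4m)-1/(8m)$. This proves \cref{eq:G}.

Let $\epsilon=2^{-p}$, where $p=O(n\ell/r)$ is at least $\ell$ and is fixed below. Put
\begin{equation}\label{eq:Y}
Y=\Gamma^T(\Gamma\Gamma^T+\epsilon UU^T)^{-1}U=\Gamma^TG^{-1}U\,\bigl(I-(1-\epsilon)U^TG^{-1}U\bigr)^{-1}.
\end{equation}
The $r\times r$ matrix inverted on the right has eigenvalues in $[\epsilon,1]$. By \cref{cor:solve}, (F1) and (F2), we can cheaply find an integer matrix $\hat Y$ whose entries are within one of those of $Y$. We then form $\Gamma_+=[\Gamma\ \ \Gamma\hat Y]$ exactly. Its columns lie in $B\ZZ^m$.

To analyze $\Gamma_+$, let $E=G^{-1/2}\Gamma\Gamma^TG^{-1/2}$, so that $I-E=G^{-1/2}UU^TG^{-1/2}$. From \cref{eq:Y} we get
\[
G^{-1/2}\Gamma YY^T\Gamma^TG^{-1/2}=\varphi(E),\qquad
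\varphi(\gamma)=\frac{\gamma^2(1-\gamma)}{(\gamma+\epsilon(1-\gamma))^2}\leq1 .
\]
Hence $\|\Gamma\hat Y\|\leq\|G\|^{1/2}+O(n)\|\Gamma\|$, so the norm grows by a factor $\poly$ only.

The eigenvalues of $E$ lie in $(0,1]$. Their product is at least $1/\det G\geq2^{-O(n\ell)}$, because $\det(\Gamma\Gamma^T)$ is a positive integer. We can thus fix $p$ so that at most $r/2$ of them are below $\epsilon$. For $\gamma\geq\epsilon$ we have $\gamma+\varphi(\gamma)\geq\gamma+(1-\gamma)/4\geq1/4$. Finally, $\|Y-\hat Y\|=O(n)$ implies $I+YY^T\preceq O(n^2)(I+\hat Y\hat Y^T)$, and therefore
\[
O(n^2)\,\Gamma_+\Gamma_+^T\succeq G^{1/2}\bigl(E+\varphi(E)\bigr)G^{1/2}.
\]
On a subspace of codimension at most $r/2$, the quadratic form on the right is at least that of $G/4$. By \cref{eq:G}, at most $\lfloor r/2\rfloor$ eigenvalues of $\Gamma_+\Gamma_+^T$ lie below $\alpha/\poly$.
\end{proof}

\subsection{Division by large powers}

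Let $N$ be a short integer matrix with $m$ rows and $\Ot(n)$ columns. Compute frames for $B$ and for $B^T$. Let $\beta=2^{\Theta(\ell)}$, with $\beta\geq2^\ell$, be an upper bound for $m$, for the entries of $N$, and for the $\infty$-norms of $B$, $B^T$ and both frames. From now on, $q$ is a short power of a prime of size $\poly$, with
\begin{equation}\label{eq:q}
q\geq16\beta^4\qquad\text{and}\qquad\gcd(q,\det B)=1 .
\end{equation}
The matrix $B^{-1}\bmod q$ is cheap to compute, by inversion modulo the prime followed by Newton's iteration.

Let $v$ be an integer vector and $w\geq0$. We call an integer vector $r$ a \emph{$w$-quotient} of $v$, with \emph{remainder} $h$, if
\begin{equation}\label{eq:quotient}
q^{-w}B^{-1}v=B^{-1}r+h,\qquad\|h\|_\infty\leq1,\qquad q^wh\in\ZZ^m .
\end{equation}
In that case $q^wr\equiv v$. Moreover $r=q^{-w}v-Bh$, so $\|v\|_\infty\leq\beta$ implies $\|r\|_1\leq2\beta^2$.

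\begin{lemma}\label{lem:div}
Given $\Ot(n)$ integer vectors with $\|v_j\|_\infty\leq\beta$ and exponents $0\leq w_j\leq\poly$, we can cheaply compute a $w_j$-quotient of every $v_j$, and its remainder to within $q^{-3}$.
\end{lemma}
\begin{proof}
The vector $v$ is a $0$-quotient of itself, with remainder zero. Given a $w$-quotient $r$ with remainder $h$, let $g$ be $B^{-1}r\bmod q$, with entries in $[-q/2,q/2]$. The \emph{lifting step}
\begin{equation}\label{eq:lift}
r'=(r-Bg)/q,\qquad h'=(h+g)/q
\end{equation}
gives a $(w+1)$-quotient. It divides our uncertainty about the remainder by $q$.

Suppose that we have $(k-1)$-quotients of the columns of $I$. One lifting step gives a matrix $R$ of $k$-quotients, with remainders $H$ of which we know an approximation $\hat H$ to within $1/q$. These allow us to advance any $w$-quotient $r$ by $k$ positions at once. Let $z$ be the integer vector nearest to $\hat Hr$. Then
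\[
q^{-w-k}B^{-1}v=q^{-k}(B^{-1}r+h)=B^{-1}(Rr+Bz)+(Hr-z+q^{-k}h).
\]
The entries of the last term are at most $1/2+2\beta^2/q+1/q\leq1$ in size, and they become integers when multiplied by $q^{w+k}$. So $Rr+Bz$ is a $(w+k)$-quotient of $v$.

Applied to the $(k-1)$-quotients of $I$, this gives $(2k-1)$-quotients of $I$. We thus obtain the pairs $(R,\hat H)$ for $k=1,2,4,\dots$ with $O(1)$ short matrix products each. Advance every $v_j$ according to the bits of $w_j-3$, and finish with three lifting steps. If $w_j\leq3$, use lifting steps only.
\end{proof}

\subsection{The scaled tableau modulo one}

The next lemma is the core of the method. Each entry is needed at its own digit position. That position is a difference of a column exponent and a row exponent, which allows us to share the work between rows and columns.

\begin{lemma}\label{lem:digits}
Assume \cref{eq:q}, and let $k_i$ and $l_j$ be integers of size at most $\poly$. All the numbers $q^{l_j-k_i}(B^{-1}N)_{ij}$ can be computed modulo $1$, to within $q^{-2}$, by a cheap computation.
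\end{lemma}
\begin{proof}
We first compute $B^{-1}$ modulo $1$. Let $w=m+5$. Find $R\equiv q^wI$ by \cref{lem:mult}, and then $w$-quotients $R'$ of the columns of $R$, with remainders $H$, by \cref{lem:div}. Then $q^wR'\equiv q^wI$. The group $\ZZ^m/B\ZZ^m$ has order $|\det B|$, which is coprime to $q$, so $R'\equiv I$. Hence
\[
B^{-1}\equiv B^{-1}R'=q^{-w}B^{-1}R-H\pmod1 .
\]
By Cramer's rule the entries of $B^{-1}R$ are at most $\beta^{m+2}$ in size, so those of $q^{-w}B^{-1}R$ are at most $q^{-3}$. We therefore know $B^{-1}$ modulo $1$ to within $2q^{-3}$.

Now let $u$ be the $i$-th unit vector and $v$ the $j$-th column of $N$. Take an integer $\theta$ that lies between $k_i$ and $l_j$, and put $w_1=\theta-k_i$ and $w_2=l_j-\theta$. There are two cases.

If $w_1,w_2\geq0$, use \cref{lem:mult} to find $r\equiv q^{w_2}v$ modulo $B\ZZ^m$ and $r'\equiv q^{w_1}u$ modulo $B^T\ZZ^m$. Then
\begin{equation}\label{eq:plus}
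q^{w_1+w_2}u^TB^{-1}v\equiv r'^TB^{-1}r\pmod1 .
\end{equation}
If $w_1,w_2\leq0$, let $r$ be a $|w_2|$-quotient of $v$ with remainder $h$. Let $r'$ be a $|w_1|$-quotient of $u$ with respect to $B^T$, with remainder $h'$. Using \cref{eq:quotient} twice gives
\begin{equation}\label{eq:minus}
q^{w_1+w_2}u^TB^{-1}v=q^{w_1}h_i+h'^Tr+r'^TB^{-1}r .
\end{equation}
In both cases $r$ and $r'$ are integer vectors of $1$-norm at most $2\beta^2$. We can thus evaluate the right-hand side modulo $1$ with an error of at most $(1+2\beta^2+8\beta^4)q^{-3}$. By \cref{eq:q} this is below $\frac34q^{-2}$, which leaves room for rounding.

It remains to choose $\theta$ so that $r'$ depends on the row only and $r$ on the column only. After a common shift, all exponents are nonnegative and have $O(\log(n\ell))$ bits. For each level $a=0,1,\dots,O(\log(n\ell))$ put
\[
\theta_a(k)=2^a\lfloor k/2^a\rfloor+\lfloor2^{a-1}\rfloor .
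\]
At the lowest level with $\lfloor k_i/2^a\rfloor=\lfloor l_j/2^a\rfloor$, the numbers $\theta_a(k_i)$ and $\theta_a(l_j)$ coincide and lie between $k_i$ and $l_j$. At level $a$ we therefore process every row with $w_1=\theta_a(k_i)-k_i$ and every column with $w_2=l_j-\theta_a(l_j)$. We then evaluate the right-hand sides of \cref{eq:plus,eq:minus} for all pairs at once, by products of short matrices. Each entry is read off at its own level.
\end{proof}

\begin{proof}[Proof of \cref{lem:access}]
Let $B=A_\cB$ and let $q$ be a suitable power of a random prime, so that \cref{eq:q} holds w.h.p. Choose powers $q^{k_i}$ and $q^{l_j}$ within a factor $q$ of the basic weights $d_i$ and the nonbasic weights $d_j$. Then $\chi_{ij}=q^{l_j-k_i}(B^{-1}A_\cN)_{ij}$ differs from $T_{ij}$ by a known row factor and a known column factor, both in $[1/q,q]$.

(a) Choose $a_0=-O(t/\ell)$ with $q^{a_0+2}2^t\leq1/4$. Let $N$ contain each of the $r$ given columns of $A$ once for every $a=a_0,\dots,4$, with exponent $l_j+a$. These are $O(rt/\ell)=\Ot(n)$ columns. \Cref{lem:digits} gives all $q^a\chi_{ij}$ modulo $1$. As $|q^{a_0}\chi_{ij}|\leq1/4$, we recover $\chi_{ij}$ to within $q^{-6}$ from \cref{eq:assemble}. We then multiply by the row and column factors, evaluated to $O(t)$ bits. This last part takes $\Ot(mrt)=\Ot(n^2\ell)$ bit operations.

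(b) Dividing the nonbasic weights by $2^{\lfloor\theta\rfloor}$, we may assume that $\theta=0$. Draw a second random prime $\pi$ and apply \cref{lem:digits} to $\pi B$, having chosen $\beta$ large enough for all possible $\pi$. This gives every $\chi_{ij}/\pi$ modulo $1$, with an error below $1/\pi$. Accept an entry if the result is within $2/\pi$ of an integer. Call a column small if all its entries are accepted, and large otherwise.

An entry with $|\chi_{ij}|\leq1$ is always accepted. If $|\chi_{ij}|\geq4$ and the entry is accepted, then $\pi$ divides one of the at most seven integers within distance three of $\chi_{ij}$. These integers are nonzero, have $\poly$ bits and do not depend on $\pi$. So w.h.p.\ this happens for no entry. Since $q=2^{O(\ell)}$, the labels have the required properties.
\end{proof}

\section{Application to interior-point methods}\label{sec:ipm}

\subsection{The regularized Newton system}

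Our first application follows the division of labor in \cite{CV}. A preconditioner is computed once in low precision, and the working precision is used for matrix-vector operations only. Here $\Ot$ also hides powers of $\log W$, so we may assume that $\log W\leq\ell$.

\begin{theorem}\label{thm:newton}
Let $A$ be a short integer matrix of any rank, and let $W\geq\ell$. Let $x,z>0$, $\rho\geq0$, $\delta>0$ and $\xi,\zeta,\eta$ be given with $W$ bits on either side of the binary point. W.h.p.\ a cheap computation, together with $\Ot(nW)$ bit operations on these data, gives a preconditioner $\hat M$ for \cref{eq:normal} such that
\[
\bigl(1-O(2^{-\ell})\bigr)M\preceq\hat M\preceq\bigl(1+O(2^{-\ell})\bigr)M .
\]
The matrix $\hat M^{-1}$ can be applied to $O(W)$ bits in $\Ot(n^2W)$ bit operations. The system \cref{eq:newton} can be solved to within $2^{-W}$ in $\Ot(n^\omega\ell+n^2W^2/\ell)$ bit operations in total.
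\end{theorem}
\begin{proof}
Apply \cref{thm:main}(i) to $[A\ \,I]$, with the weights $\Theta_{jj}^{1/2}$ and $\delta^{1/2}$ rounded to relative accuracy $2^{-\ell}$. Let $B$ be the basis matrix, $T$ the scaled tableau and $\hat T$ its approximation. We have $\|T-\hat T\|=O(n2^{-3\ell})$, so the quadratic forms of $I+TT^T$ and $I+\hat T\hat T^T$ agree up to a factor $1\pm O(2^{-\ell})$. By (F2) we find a short symmetric matrix $F$ that approximates $(I+\hat T\hat T^T)^{-1}$ up to such a factor. By \cref{eq:factor},
\[
\hat M^{-1}=B^{-T}D_\cB^{-1}FD_\cB^{-1}B^{-1}
\]
satisfies the stated inequalities.

We need solves with $B$ and $B^T$. Every unit vector is a column of $[A\ \,I]$, and all weights lie between $2^{-O(W)}$ and $2^{O(W)}$. The bound on $T$ thus gives $\|B^{-1}\|\leq2^{O(W)}$. In the set-up phase we compute frames for $B$ and $B^T$, the matrix $B^{-1}\bmod q$, and $B^{-1}$ modulo $1$, as in \cref{sec:implementation}.

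After scaling by a power of two, it suffices to find $B^{-1}v$ to within one for an integer vector $v$ of $O(W)$ bits. Choose $w=O(W/\ell)$ such that the entries of $v$ and $B^{-1}v$ are at most $q^w/4$ in size. Perform $w$ lifting steps \cref{eq:lift}, bringing in one base-$q$ digit of $v$ at a time. This gives a short $w$-quotient $r$ and its exact remainder $h$. Next, $w$ steps $r\leftarrow\red(qr)$ and \cref{eq:assemble} give $B^{-1}r$ modulo $1$ to within $q^{-w-2}$. By \cref{eq:quotient} we now know $q^{-w}B^{-1}v$ modulo $1$, and hence the vector itself. Each of the $2w$ steps costs $\Ot(n^2\ell)$. Solves with $B^T$ are done in the same way.

The eigenvalues of $M$ lie between $2^{-W}$ and $2^{O(W)}$. Iterative refinement with $\hat M$, carried out with $O(W)$ bits, reduces the $M$-norm of the error by a factor $O(2^{-\ell})$ per step until the rounding level is reached. So $O(W/\ell)$ steps give $\Delta y$ to any prescribed $O(W)$ bits. Finally, $\Delta x=\Theta(A^T\Delta y-\zeta+X^{-1}\eta)$ and $\Delta z=\zeta+\rho\Delta x-A^T\Delta y$ amplify the error by at most $2^{O(W)}$.
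\end{proof}

The theorem places no condition on the iterate $(x,z)$ beyond its length. It can therefore serve as the linear solver in the method of \cite{CV}, or in any other regularized method, whatever neighborhood and step length it uses.

\subsection{Exact solution with short iterates}

If $b$ and $c$ are short too, the long vectors can be dropped as well. We use the self-dual embedding as presented in \cite[Part I]{RTV}, with each equation of \cref{eq:lp} written as two inequalities. It provides a short skew-symmetric integer matrix $\bar A$ of order $k=O(n)$, and a short integer vector $g\geq0$ with $\bar Ae+g=e$. The solutions of
\begin{equation}\label{eq:sd}
u\geq0,\qquad s=\bar Au+g\geq0,\qquad u^Ts=0
\end{equation}
form a polytope that contains a strictly complementary pair. The support of such a pair tells whether \cref{eq:lp} has an optimal solution and, if so, which $x_j$ are positive in some optimal solution. The latter information describes the optimal face.

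\begin{theorem}\label{thm:ipm}
Let $A$, $b$ and $c$ have short integer entries. There is a short-step interior-point method for \cref{eq:sd} that carries only $O(n)$ short floating point numbers from one iteration to the next, and in which every iteration is cheap. W.h.p.\ these numbers define exactly feasible points, whose gap is halved every $O(\sqrt n)$ iterations. W.h.p.\ after $O(n^{3/2}\ell)$ iterations the method decides whether \cref{eq:lp} has an optimal solution and, if so, identifies the optimal face.
\end{theorem}
\begin{proof}
We use the search direction of Darvay \cite{Darvay}, but store only the scaling. Operations on vectors are componentwise. The state consists of a short vector $d>0$ and a short number $\sigma>0$. Since $\bar A$ is skew-symmetric, there is exactly one $h$ such that
\[
u=\sigma d\,(e+h),\qquad s=\sigma d^{-1}(e-h)
\]
satisfy $s=\bar Au+g$. We maintain $\|h\|\leq1/4$. Then $(u,s)>0$ and $u_is_i=\sigma^2(1-h_i^2)$. Initially $d=e$, $\sigma=1$ and $h=0$.

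To compute $h$, let $P$ project onto the row space of $[\bar A\ \ {-I}\ \ g]\diag(\sigma d,\sigma d^{-1},1)$. Then $h$ solves
\begin{equation}\label{eq:h}
P(h,-h,0)=-P(e,e,1).
\end{equation}
This system is well conditioned. Indeed, let $\epsilon=\|P(v,-v,0)\|$ for some vector $v$. The kernel of $P$ contains a point within $\epsilon$ of $(v,-v,0)$. It also contains $(e+h,e-h,1)$, which has norm at most $2\sqrt k$. Hence it contains a point $(a,a',0)$ within $3\sqrt k\,\epsilon$ of $(v,-v,0)$. Skew-symmetry gives $a^Ta'=0$, and every such point has distance at least $\|v\|$ from $(v,-v,0)$. So $\epsilon\geq\|v\|/(3\sqrt k)$. Rounding the weights to $O(\ell)$ bits changes $P$ by $O(2^{-\ell})$. By \cref{thm:main}(ii) and (F2), we can thus cheaply solve \cref{eq:h} to within $2^{-\ell/2}$.

The new state consists of short approximations of
\[
\sigma_+=\Bigl(1-\frac1{10\sqrt k}\Bigr)\sigma,\qquad d_+=d\sqrt{\frac{e+h}{e-h}} .
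\]
Put $a=u/(\sigma_+d_+)$ and $a'=d_+s/\sigma_+$. Up to errors $O(\sqrt k\,2^{-\ell/2})$, both vectors equal $(\sigma/\sigma_+)\sqrt{e-h^2}$, whose distance from $e$ is at most $\frac{10}9\cdot\frac1{16}+\frac19<\frac15$. The old and the new point both satisfy $s=\bar Au+g$, so $(e+h_+-a)^T(e-h_+-a')=0$. This can be rewritten as
\[
\bigl\|h_+-\tfrac12(a-a')\bigr\|=\bigl\|e-\tfrac12(a+a')\bigr\| ,
\]
which gives $\|h_+\|\leq1/4$.

For any solution $(u^*,s^*)$ of \cref{eq:sd} we have $s^Tu^*+u^Ts^*=u^Ts\leq k\sigma^2$. As $u_is_i\geq\sigma^2/2$, this implies $u_i\geq u_i^*/(2k)$ and $s_i\geq s_i^*/(2k)$. By Cramer's rule, the nonzero coordinates of the vertices of the solution set are at least $2^{-O(n\ell)}$. Once $\sigma$ is below a suitable $2^{-O(n\ell)}$, the ratio $u_i/s_i$ therefore exceeds $4$ if $u_i^*>0$ in a strictly complementary solution, and is below $1/4$ otherwise. The support of $u^*$ is then $\{i:d_i>1\}$. This takes $O(n^{3/2}\ell)$ iterations. The exponents stay short during this time, and a union bound covers all calls of \cref{thm:main}.
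\end{proof}

\section{Conclusions and outlook}\label{sec:conclusions}

For linear programming problems with integer data, the cost of the matrix computations in an interior-point iteration is set by the length of the data. Up to logarithmic factors it depends neither on the conditioning of the constraint matrix nor on the scaling, and it matches the cost of matrix multiplication. In this asymptotic sense, a mixed-precision method never has to switch to a high precision factorization. The price is that the preconditioner is no longer an explicit Cholesky factor. It is a basis together with a rounded tableau, and it is computed with the help of exact arithmetic on short integers.

Three questions remain open. The first is whether the algorithm can be made deterministic, which seems hardest for the size test in \cref{lem:access}(b). The second concerns floating point matrices $A$ whose exponents vary widely. Scalings of rows and columns are free in our approach, but any remaining spread of the exponents counts towards $\ell$. The third is practical. Consecutive iterations have similar weights, so the previous basis should often allow one to skip most passes of \cref{alg:main}. Whether this leads to a solver that is competitive on hardware with fast low precision integer products can only be settled by experiments.

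\end{document}
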